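# Deconvolution for long-range dependent sequences: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit Kulik's central limit theorem for kernel deconvolution estimators based on a long-range dependent linear process. The theorem cannot be proved as printed, because two of its three assertions are false. We prove the remaining assertion for a larger range of bandwidths, disprove the other two, and obtain their correct forms, including the boundary case and the mean square error. The argument conditions on the unobserved process and uses only elementary Fourier analysis, the ergodic theorem and Lindeberg's theorem. It needs two moments of the innovations instead of four.

## 1. Introduction

For a kernel density estimator computed from a long-range dependent sample, dependence adds one term to the variance. This term is proportional to the variance of the sample mean and, to first order, does not involve the bandwidth. The limit law depends on whether it exceeds the usual i.i.d. term; see [3, 6, 16]. We show that the same is true when the sample is observed with noise.

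Let $Y_j=X_j+\epsilon_j$, $j=1,\dots,n$, be observed, where

$$X_j=\sum_{k=0}^\infty c_kZ_{j-k},\qquad c_0=1,\quad j\in\mathbb Z,$$

and the $Z_i$ are i.i.d. and centered, with finite variance. The errors $\epsilon_j$ are i.i.d. and independent of $\{Z_i\}$, with a known density $f_\epsilon$ and characteristic function $\phi_\epsilon$. Long range dependence (LRD) means that $c_k\sim k^{-\gamma}L_0(k)$, with $\gamma\in(1/2,1)$ and $L_0$ positive and slowly varying. Put $\sigma_n^2=\operatorname{Var}(\sum_{j=1}^nX_j)$, which is of order $n^{3-2\gamma}L_0^2(n)$.

Given a kernel $K$ with $\phi_K(t)=\int e^{itu}K(u)\,du$ and a bandwidth $h=h_n\to0$, the density $f$ and the distribution function $F$ of $X_1$ are estimated by

$$\hat f_n(x_0)=\frac1{nh}\sum_{j=1}^ng_n\Big(\frac{x_0-Y_j}h\Big),\qquad \hat F_n(x_0)=\int_{-\infty}^{x_0}\hat f_n(u)\,du,$$

where

$$g_n(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_K(t)}{\phi_\epsilon(t/h)}\,dt .$$

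For independent data see [5, 7, 14], and for mixing data see [12, 13]. Kulik [11] considered the LRD model when $\phi_\epsilon$ decays like $|t|^{-\beta}$. Let $f_Y=f*f_\epsilon$ and let $D_1$ be as in (1) below. His main theorem [11, Theorem 2.7] makes three assertions for $nh\to\infty$:

- **(a)** If $h=o(n/\sigma_n^2)$, then $n^{1/2}h^{\beta+1/2}(\hat f_n(x_0)-\mathrm E\hat f_n(x_0))\xrightarrow{d}N(0,D_1f_Y(x_0))$.
- **(b)** If $n/\sigma_n^2=o(h)$, then $nh^\beta\sigma_n^{-1}(\hat f_n(x_0)-\mathrm E\hat f_n(x_0))\xrightarrow{d}N(0,f_Y'(x_0)^2)$.
- **(c)** In both cases, $nh^\beta\sigma_n^{-1}(\hat F_n(x_0)-\mathrm E\hat F_n(x_0))\xrightarrow{d}N(0,f_Y(x_0)^2)$.

We prove (a) under the weaker condition $h^{2\beta+1}=o(n/\sigma_n^2)$. **Assertions (b) and (c) are false:** their left-hand sides tend to zero in mean square. In the correct statements the factor $h^\beta$ disappears, $f$ replaces $f_Y$, and the bandwidth thresholds change. The extra factor comes from [11, Lemma B], which states that $h^\beta\int g_n\to1$. In fact $\int g_n=\phi_K(0)/\phi_\epsilon(0)=1$ whenever $g_n$ is integrable.

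The argument in [11] conditions each summand on the past. It relies on the martingale central limit theorem, weighted $L^1$ bounds for $g_n$, and Wu's theorems [15] on long-memory empirical processes. We condition on the whole unobserved process, and need none of these. The estimator then splits into a sum of conditionally independent variables and an ordinary kernel estimator that contains no noise.

The ingredients have a history. The formula for the conditional mean goes back to Stefanski and Carroll [14], and van Es, Spreij and van Zanten [4] used it to split the variance for dependent data. That the noise cancels from the covariances is also used in [1, 2]. The limit of the rescaled kernel is as in Fan [5] and Masry [12]. Lemma 3.2 is a first-order form of the projection method of Ho and Hsing [8] and Wu and Mielniczuk [16]. It is short because we need neither a rate nor uniformity in $x_0$. Honda [9] studies the related errors-in-variables regression problem under LRD. We know of no published correction of [11], but we have not compared our results with the full text of [9].

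## 2. Results

We work with LRD sequences under the following conditions.

- **(E)** $\phi_\epsilon$ is continuously differentiable and has no zeros, and $t^\beta\phi_\epsilon(t)\to B_1\ne0$ as $t\to+\infty$, where $\beta\ge1$.
- **(K)** $K$ is real, $\int(1+|u|)|K(u)|\,du<\infty$, $\int K=1$, and $|t|^\beta\phi_K(t)\in L^1\cap L^2$.
- **(Z)** $Z_0$ has a density $f_Z$, and both $f_Z$ and $f_Z'$ are bounded and Lipschitz.

Since $\phi_K$ is integrable, we take $K$ bounded and continuous. These conditions are part of the hypotheses of [11, Theorem 2.7]; see Remark 2.5.

We treat both estimators together. Fix $r\in\{0,1\}$ and let the superscript $(r)$ denote the $r$th derivative, so that $F^{(1)}=f$ and $\hat F_n^{(1)}=\hat f_n$. Put

$$D_r=\frac1{2\pi|B_1|^2}\int|t|^{2(\beta+r-1)}|\phi_K(t)|^2dt,\tag{1}$$

$$s^2=D_rf_Y(x_0),\qquad a=f^{(r)}(x_0),\qquad v_n^2=\frac1{nh^{2\beta+2r-1}},\qquad\lambda_n=\frac{\sigma_n}n .$$

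Let $G(x)=\int_{-\infty}^xK$ and $G_n(x)=\int_{-\infty}^xg_n$. The latter exists as an improper integral by Lemma A.1. Then

$$\hat F_n^{(r)}(x_0)=\frac1{nh^r}\sum_{j=1}^nG_n^{(r)}\Big(\frac{x_0-Y_j}h\Big).$$

Let $\mathcal X=\sigma(Z_i,i\in\mathbb Z)$ and $H_n(x)=h^{-r}G^{(r)}((x_0-x)/h)$. By Lemma A.1,

$$\mathrm E\big[\hat F_n^{(r)}(x_0)\mid\mathcal X\big]=\frac1n\sum_{j=1}^nH_n(X_j).$$

All our results come from the resulting identity

$$\hat F_n^{(r)}(x_0)-\mathrm E\hat F_n^{(r)}(x_0)=v_nN_n-a\lambda_nS_n+R_n.\tag{2}$$

Here

$$N_n=\frac1{\sqrt n}\sum_{j=1}^n\xi_j,\qquad S_n=\frac1{\sigma_n}\sum_{j=1}^nX_j,\qquad R_n=\frac1n\sum_{j=1}^n\zeta_j,$$

$$\xi_j=h^{\beta-1/2}\Big[G_n^{(r)}\Big(\frac{x_0-Y_j}h\Big)-G^{(r)}\Big(\frac{x_0-X_j}h\Big)\Big],\qquad \zeta_j=H_n(X_j)-\mathrm EH_n(X_j)+aX_j .$$

We call $N_n$ the *noise part*. Given $\mathcal X$, its summands are independent and centered. The variables $S_n$ and $R_n$ are $\mathcal X$-measurable.

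We begin with the mean square error $\mathrm{MSE}_r(h)=\mathrm E(\hat F_n^{(r)}(x_0)-F^{(r)}(x_0))^2$.

**Proposition 2.1.** *Under* (E), (K), (Z) *and LRD,*

$$\operatorname{Var}\hat F_n^{(r)}(x_0)=s^2v_n^2+a^2\lambda_n^2+o(v_n^2+\lambda_n^2).\tag{3}$$

*Suppose also that $f''$ is bounded and continuous, $\int uK(u)\,du=0$ and $\int u^2|K(u)|\,du<\infty$. Put $b=\frac12F^{(r+2)}(x_0)\int u^2K(u)\,du$. Then*

$$\mathrm{MSE}_r(h)=b^2h^4+s^2v_n^2+a^2\lambda_n^2+o(h^4+v_n^2+\lambda_n^2).\tag{4}$$

The third term of (4) is free of $h$. Minimizing the first two terms therefore gives the following.

**Corollary 2.2.** *In the setting of* (4)*, let $a$, $b$ and $s$ be nonzero. Let $h_n^*\asymp n^{-1/(2\beta+2r+3)}$ minimize $b^2h^4+s^2v_n^2$. Then $\limsup \mathrm{MSE}_r(h_n^*)/\mathrm{MSE}_r(h_n)\le1$ for every sequence $h_n\to0$, and*

$$\mathrm{MSE}_r(h_n^*)\asymp n^{-4/(2\beta+2r+3)}+\sigma_n^2/n^2 .$$

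Thus strong dependence can slow the convergence, but the i.i.d. bandwidth remains asymptotically optimal for every $\gamma$.

The corrected central limit theorem is the following.

**Theorem 2.3.** *Assume* (E), (K), (Z)*, LRD and $nh\to\infty$. Let $r\in\{0,1\}$.*

*(i) If $\sigma_n^2h^{2\beta+2r-1}/n\to\kappa\in[0,\infty)$, then*

$$n^{1/2}h^{\beta+r-1/2}\big(\hat F_n^{(r)}(x_0)-\mathrm E\hat F_n^{(r)}(x_0)\big)\xrightarrow{d}N\big(0,\;D_rf_Y(x_0)+\kappa f^{(r)}(x_0)^2\big).$$

*(ii) If $\sigma_n^2h^{2\beta+2r-1}/n\to\infty$, then*

$$\frac n{\sigma_n}\big(\hat F_n^{(r)}(x_0)-\mathrm E\hat F_n^{(r)}(x_0)\big)\xrightarrow{d}N\big(0,\,f^{(r)}(x_0)^2\big).$$

**Corollary 2.4.** *Under the same assumptions, assertion* (a) *holds. In* (b) *and* (c) *the left-hand sides tend to zero in $L^2$. Hence* (b) *fails whenever $f_Y'(x_0)\ne0$, and* (c) *fails whenever $f_Y(x_0)\ne0$.*

**Remark 2.5.** Condition (K) follows from (6) and (7) of [11] and the assumption there that $K$ is a second order kernel. Condition (Z) follows from (B2) of [11]. We do not use (B1), the integrability conditions in (B2), or the conditions on derivatives of $\phi_K$. Nor do we use $\mathrm EZ_0^4<\infty$, so the finite variance case raised in [11, Remark 2.9] is covered.

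The limit in (E) is the usual ordinary smoothness condition [5, 12], and it is how we read (4) of [11]. That formula is printed with $t^{-\beta}$ for $t^\beta$, and with absolute values. The sign is a misprint, since $\phi_\epsilon$ is bounded.

Convergence of the modulus alone would make even (a) false. Indeed, shifting $\epsilon$ by a known constant changes neither $\hat f_n$ nor $|\phi_\epsilon|$. It does shift $f_Y$, and so changes the asserted variance.

**Remark 2.6.** Here is an explicit counterexample. Let $f_Z$ and $K$ be the standard normal density, and take

$$c_k=(k+1)^{-3/4},\qquad \phi_\epsilon(t)=(1+t^2)^{-1},\qquad h=n^{-1/9}.$$

All hypotheses of [11, Theorem 2.7] hold with $\beta=2$. Also $\sigma_n^2\asymp n^{3/2}$, so $n/\sigma_n^2=o(h)$. The density $f_Y$ is positive and not constant, so we may choose $x_0$ with $f_Y(x_0)f_Y'(x_0)\neq0$. Then (b) and (c) both fail.

By (4), both mean square errors are $O(n^{-4/9})$, whereas Propositions 2.2 and 2.5 of [11] give the order $n^{-1/18}$. Those propositions must therefore be replaced by (4). In this example $g_n=K-h^{-2}K''$, so $\int g_n=1$ can be seen directly.

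## 3. Proofs

We write $\|\cdot\|$ for the norm of $L^2(\mathrm P)$ and assume $h\le1$. Constants $C$ do not depend on $n$ or on the indices $j,k,m$. By (Z), $f$ is bounded.

### 3.1. The noise part

**Lemma 3.1.** *We have $\mathrm EN_n^2\to s^2$. If $nh\to\infty$, then $\mathrm E[e^{itN_n}\mid\mathcal X]\to e^{-t^2s^2/2}$ in $L^1$ for every real $t$.*

*Proof.* Take $w_n$ and $w$ from Lemma A.1, and put $\eta_j=h^{-1/2}w_n((x_0-Y_j)/h)$. Since $G^{(r)}$ is bounded and the $w_n$ are uniformly bounded,

$$|\xi_j-\eta_j|\le Ch^{\beta-1/2},\qquad|\xi_j|\le Ch^{-1/2}.\tag{5}$$

We have $\mathrm E[\eta_j^2\mid\mathcal X]=q_n(x_0-X_j)$, where $q_n(x)=\int w_n^2(u)f_\epsilon(x-hu)\,du$. Because $w_n\to w$ in $L^2$, $\int w^2=D_r$, and translation is continuous in $L^1$,

$$\int|q_n-D_rf_\epsilon|\le\int|w_n^2-w^2|+\int w^2(u)\int|f_\epsilon(x-hu)-f_\epsilon(x)|\,dx\,du\to0 .$$

As $f$ is bounded, it follows that $\mathrm E|q_n(x_0-X_1)-D_rf_\epsilon(x_0-X_1)|\to0$. In particular $\|\eta_1\|$ is bounded, so (5) gives $\mathrm E|\xi_1^2-\eta_1^2|\to0$.

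The sequence $\{X_j\}$ is stationary and ergodic, being a moving function of an i.i.d. sequence. By the ergodic theorem,

$$V_n:=\frac1n\sum_{j=1}^n\mathrm E[\xi_j^2\mid\mathcal X]=\frac{D_r}n\sum_{j=1}^nf_\epsilon(x_0-X_j)+o_{L^1}(1)\longrightarrow D_rf_Y(x_0)=s^2$$

in $L^1$. Since $\mathrm EN_n^2=\mathrm EV_n$, the first claim follows.

If $T$ is centered and $|T|\le\tau\le1$, Taylor's formula gives

$$\big|\mathrm Ee^{iT}-e^{-\mathrm ET^2/2}\big|\le\tfrac16\mathrm E|T|^3+\tfrac18(\mathrm ET^2)^2\le\tau\,\mathrm ET^2.$$

For large $n$ we apply this, given $\mathcal X$, to $T=t\xi_j/\sqrt n$. By (5) we may take $\tau=C|t|(nh)^{-1/2}$. Conditional independence and the inequality $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$, valid in the unit disc, yield

$$\big|\mathrm E[e^{itN_n}\mid\mathcal X]-e^{-t^2V_n/2}\big|\le C|t|^3(nh)^{-1/2}V_n .$$

This proves the second claim. □

### 3.2. The remainder

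**Lemma 3.2.** $\|R_n\|=o(v_n+\lambda_n)$.

*Proof.* Let $\mathcal F_i=\sigma(Z_l,l\le i)$ and $P_i=\mathrm E[\,\cdot\mid\mathcal F_i]-\mathrm E[\,\cdot\mid\mathcal F_{i-1}]$. The projections $P_i$ have mutually orthogonal ranges. Since $\bigcap_i\mathcal F_i$ is trivial, $\zeta_j=\sum_{k\ge0}P_{j-k}\zeta_j$ in $L^2$. By stationarity $\theta_k=\|P_{j-k}\zeta_j\|$ does not depend on $j$, and $\theta_k\le\|\zeta_0\|\le Ch^{-r}$.

We first show that

$$\theta_k\le C|c_k|(h+\delta_k),\qquad k\ge1,\tag{6}$$

for a sequence $\delta_k\to0$ that does not depend on $n$.

Write $X_k=U_k+W_k$, where $W_k=\sum_{l\ge k}c_lZ_{k-l}$. Then $W_k$ is $\mathcal F_0$-measurable, $\|W_k\|\to0$, and $U_k$ is centered and independent of $\mathcal F_0$. Let $F_k$ and $f_k$ be the distribution function and the density of $U_k$. We have

$$f_k^{(r)}(x)=\mathrm Ef_Z^{(r)}\big(x-(U_k-Z_k)\big),\qquad a=\mathrm Ef_Z^{(r)}\big(x_0-(U_k-Z_k)-W_k\big).$$

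So (Z) gives

$$|f_k^{(r)}(x_0-y)-a|\le C\big(\|W_k\|+\min\{1,|y|\}\big).$$

Next, $\mathrm E[\zeta_k\mid\mathcal F_0]=\Psi(W_k)$, where

$$\Psi(y)=\int K(u)F_k^{(r)}(x_0-y-hu)\,du-\mathrm EH_n(X_0)+ay .$$

Since $\int K=1$ and $\int|uK(u)|\,du<\infty$,

$$|\Psi'(y)|=\Big|\int K(u)\big(a-f_k^{(r)}(x_0-y-hu)\big)du\Big|\le C\big(h+\|W_k\|+\min\{1,|y|\}\big).$$

Now $\theta_k$ is the $L^2$ distance from $\Psi(W_k)$ to the space of $\mathcal F_{-1}$-measurable variables, and $\Psi(W_k-c_kZ_0)$ belongs to that space. Hence

$$\theta_k\le\|\Psi(W_k)-\Psi(W_k-c_kZ_0)\|.\tag{7}$$

The mean value theorem turns (7) into (6), with

$$\delta_k=\|W_k\|+\big\|Z_0\min\{1,|W_k|+|c_kZ_0|\}\big\| .$$

This tends to zero by dominated convergence.

It remains to sum the projections. Fix $m\ge1$ such that $c_k>0$ for all $k\ge m$, and put $\bar\delta_m=\sup_{k\ge m}\delta_k$. Each lag $k<m$ contributes

$$\Big\|\sum_{j=1}^nP_{j-k}\zeta_j\Big\|=\sqrt n\,\theta_k\le C\sqrt n\,h^{-r}.$$

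For the other lags we group the terms by $i=j-k$. With $J_i=\{j:1\le j\le n,\ j-i\ge m\}$, orthogonality and (6) give

$$\Big\|\sum_i\sum_{j\in J_i}P_i\zeta_j\Big\|^2\le\sum_i\Big(\sum_{j\in J_i}\theta_{j-i}\Big)^2\le C(h+\bar\delta_m)^2\sum_i\Big(\sum_{j\in J_i}c_{j-i}\Big)^2 .$$

The last sum satisfies

$$\mathrm EZ_0^2\sum_i\Big(\sum_{j\in J_i}c_{j-i}\Big)^2=\Big\|\sum_{j=1}^n\Big(X_j-\sum_{k<m}c_kZ_{j-k}\Big)\Big\|^2\le(\sigma_n+Cm\sqrt n)^2 .$$

Adding the contributions and dividing by $n$, we obtain

$$\|R_n\|\le Cm\,n^{-1/2}h^{-r}+C(h+\bar\delta_m)\lambda_n=Cm\,h^{\beta-1/2}v_n+C(h+\bar\delta_m)\lambda_n .$$

Thus $\limsup_n\|R_n\|/(v_n+\lambda_n)\le C\bar\delta_m$. Let $m\to\infty$. □

### 3.3. Proofs of the main results

*Proof of Proposition 2.1.* We have $\mathrm ES_n^2=1$, and $\mathrm EN_nS_n=0$ because $\mathrm E[N_n\mid\mathcal X]=0$. So (3) follows from (2) and Lemmas 3.1 and 3.2. By Taylor's formula and dominated convergence,

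$$\mathrm E\hat F_n^{(r)}(x_0)=\int K(u)F^{(r)}(x_0-hu)\,du=F^{(r)}(x_0)+bh^2+o(h^2).$$

This gives (4). □

*Proof of Theorem 2.3.* By Lemmas 3.1 and B.1, for all real $t$ and $u$,

$$\mathrm Ee^{itN_n+iuS_n}=\mathrm E\big[e^{iuS_n}\,\mathrm E[e^{itN_n}\mid\mathcal X]\big]\to e^{-t^2s^2/2}e^{-u^2/2}.$$

So $(N_n,S_n)$ converges in law to a pair of independent centered normal variables with variances $s^2$ and $1$. Note that $\lambda_n^2/v_n^2=\sigma_n^2h^{2\beta+2r-1}/n$. Divide (2) by $v_n$ in case (i) and by $\lambda_n$ in case (ii). In both cases the remainder vanishes by Lemma 3.2. □

*Proof of Corollary 2.4.* If $h=o(n/\sigma_n^2)$, then Theorem 2.3(i) applies with $r=1$ and $\kappa=0$. This is (a). Next, (3) gives

$$\operatorname{Var}\Big(\frac{nh^\beta}{\sigma_n}\hat F_n^{(r)}(x_0)\Big)=O\Big(\frac{n\,h^{1-2r}}{\sigma_n^2}+h^{2\beta}\Big).$$

For $r=1$ this tends to zero when $n/\sigma_n^2=o(h)$. For $r=0$ it always tends to zero, by Lemma B.1. □

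**Remark 3.3.** The same proof covers short range dependence. Assume (E), (K), $\sum|c_k|<\infty$, and that $f_Z$ is bounded and Lipschitz. Lemma 3.1 is unchanged. Replace $a$ by $0$ in (2) and in $\zeta_j$. Then $\Psi$ is Lipschitz uniformly in $n$ and $k$, so (7) gives $\theta_k\le C|c_k|$ for $k\ge1$. Hence $\|R_n\|\le n^{-1/2}\sum_k\theta_k=o(v_n)$.

For $nh\to\infty$, the conclusion of Theorem 2.3(i) therefore holds with $\kappa=0$. For $r=1$ this is the conclusion of [11, Theorem 2.6]. For $r=0$ it is the case left out in [11, Remark 2.11].

## Appendix A

**Lemma A.1.** *Assume* (E) *and* (K)*. Then $G_n$ is well defined, and for $r=0,1$,*

$$\mathrm EG_n^{(r)}(x-\epsilon_1/h)=G^{(r)}(x),\qquad x\in\mathbb R.\tag{8}$$

*The real functions $w_n=h^\beta(G_n^{(r)}-G^{(r)})$ are bounded uniformly in $n$. They converge in $L^2(\mathbb R)$ to a function $w$ with $\int w^2=D_r$.*

*Proof.* By (E), $|1/\phi_\epsilon(t)-1|\le C|t|(1+|t|)^{\beta-1}$ for all $t$. Thus the function

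$$\psi_n(t)=h^\beta(-it)^{r-1}\phi_K(t)\Big(\frac1{\phi_\epsilon(t/h)}-1\Big)$$

satisfies

$$|\psi_n(t)|\le C|t|^r(h+|t|)^{\beta-1}|\phi_K(t)|\le C(1+|t|)^\beta|\phi_K(t)|.\tag{9}$$

By (K), the right-hand side belongs to $L^1\cap L^2$. We claim that

$$w_n(x)=\frac1{2\pi}\int e^{-itx}\psi_n(t)\,dt.\tag{10}$$

For $r=1$ this is Fourier inversion for $K$. For $r=0$, integrate the formula for $r=1$ over $[-A,x]$ and let $A\to\infty$. The term at $-A$ vanishes by the Riemann–Lebesgue lemma. This also shows that $G_n$ exists, is bounded, and tends to zero at $-\infty$.

By (9) and (10), the $w_n$ are uniformly bounded. They are real because $\psi_n(-t)=\overline{\psi_n(t)}$. By (E), $\psi_n(t)$ converges for each $t\ne0$ to a limit of modulus $|t|^{\beta+r-1}|\phi_K(t)|/|B_1|$. By (9) the convergence also holds in $L^2$. Plancherel's theorem gives $w_n\to w$ in $L^2$, with $\int w^2=D_r$.

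For $r=1$, (8) follows from Fubini's theorem, since $\mathrm Ee^{it\epsilon_1/h}$ cancels the denominator in $g_n$. For $r=0$, integrate that identity over $[-A,x]$ and let $A\to\infty$, using bounded convergence. □

## Appendix B

The last lemma is classical (cf. [10, Theorem 18.6.5]). We include its proof for completeness.

**Lemma B.1.** *Under LRD, $\sigma_n^2/n\to\infty$ and $S_n\xrightarrow{d}N(0,1)$.*

*Proof.* Set $c_k=0$ for $k<0$ and $d_{n,i}=\sum_{j=1}^nc_{j-i}$, so that $\sum_{j=1}^nX_j=\sum_id_{n,i}Z_i$. Keeping only the indices $1\le i\le n$, we get

$$\frac{\sigma_n^2}n\ge\frac{\mathrm EZ_0^2}n\sum_{l=0}^{n-1}(c_0+\dots+c_l)^2\to\infty,$$

because $c_0+\dots+c_l\to\infty$. By the Cauchy–Schwarz inequality,

$$d_n^2:=\sup_id_{n,i}^2\le n\sum_kc_k^2=o(\sigma_n^2).$$

For each $\tau>0$, the Lindeberg sum of $S_n$ at level $\tau$ is therefore at most

$$\mathrm E\big[Z_0^2\,1\{|Z_0|>\tau\sigma_n/d_n\}\big]\big/\mathrm EZ_0^2\to0 .$$

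Lindeberg's theorem completes the proof. □
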